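# Sharp Limits of Convex Penalties for Feature Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered Lasso and OSCAR aim to find groups of features with a common effect by returning exactly equal coefficients. This paper determines how many observations the best of all convex penalties needs for that purpose. For standard Gaussian designs and large groups, we obtain the sample size, with its sharp constant, at which a given number of misgrouped features becomes attainable. The formula covers general group sizes, coefficient values and noise levels. For $p$ features in a fixed number $k$ of equal groups, with minimum gap $\Delta$ and noise variance $\sigma^2$, the threshold for exact recovery is $\left(\frac23(k^2-1)p+8\sigma^2/\Delta^2\right)\log p$, and clustered Lasso attains it. The lower bound requires neither symmetry nor polyhedral structure, and it holds simultaneously along solution paths. It is derived by turning an arbitrary convex penalty into a decoder for a Gaussian channel.

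## 1 Introduction

When a regression has many features, one often wants to know which of them act on the response in the same way. A popular approach is to solve

$$\underset{b\in\mathbb R^p}{\text{minimize}}\quad \frac12\|y-Xb\|^2+R(b),\tag{1}$$

where $y\in\mathbb R^n$, $X\in\mathbb R^{n\times p}$, and $R$ is a convex penalty that produces ties. Clustered Lasso [14] and OSCAR [6] use, respectively,

$$\lambda_1\sum_i|b_i|+\lambda_2\sum_{i<j}|b_i-b_j|\qquad\text{and}\qquad\lambda_1\sum_i|b_i|+\lambda_2\sum_{i<j}\max\{|b_i|,|b_j|\}.$$

Takahashi and Nomura [16] compute the exact solution paths of both methods, and hence every grouping that occurs along a ray of tuning parameters. It remains to ask whether the true grouping is anywhere on the path, and whether another convex penalty would do better. She [14] already reported that exact clustering is seldom observed in applications.

For a given penalty, recovery is governed by irrepresentability conditions. These are known for SLOPE [4], polyhedral gauges [10] and partly smooth penalties [17]. Limiting recovery probabilities are known for fixed $p$ [11], and recovery of level sets has been studied for the identity design [1]. For the Lasso with Gaussian designs, Wainwright [18] found the sharp sample size for support recovery, and Su, Bogdan and Candès [15] found the trade-off between errors along the path. None of these results optimizes over all convex penalties.

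The closest result in that direction is due to Celentano and Montanari [7]. They bound the squared error of a broad class of convex estimators through a Gaussian sequence model. Such a bound does not obstruct clustering when $n>p$ and the noise is small, because least squares is then accurate. Other works recover groups by nonconvex, discrete or two-stage procedures [2, 10, 11, 12].

In this article, we determine the limit of convex penalties for feature clustering. Section 2 gives a lower bound for arbitrary convex penalties chosen before seeing the data, and a second bound for symmetric penalties chosen afterwards. Section 3 gives an explicit penalty that matches both bounds. For groups of equal size, this penalty is clustered Lasso, and its signed version is OSCAR. Section 4 shows that these optimal methods still need of order $k^2p\log p$ observations for $k$ equal groups, however small the positive noise level is.

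## 2 Lower bounds for convex penalties

In this section, we define the threshold and show that convex penalties fail below it. We write $\bar\Phi$ for the upper tail probability of the standard normal distribution.

### 2.1 Model and threshold

Fix $k\ge2$, levels $\theta_1<\dots<\theta_k$, and group sizes $p_1,\dots,p_k$ with sum $p$. Put

$$m=\min_gp_g,\qquad \Delta_g=\theta_{g+1}-\theta_g,\qquad \Delta=\min_g\Delta_g.$$

The label vector $\ell\in\{1,\dots,k\}^p$ is drawn uniformly among those whose groups $G_g=\{i:\ell_i=g\}$ have these sizes. For $c\in\mathbb R^k$, write $c_\ell=(c_{\ell_1},\dots,c_{\ell_p})$. We observe $X$ and

$$y=X\beta^*+\sigma e,\qquad \beta^*=\theta_\ell,\qquad\sigma>0.$$

The entries of $X$ and $e$ are independent standard normal variables, independent of $\ell$.

For a *resolution* $\rho\ge0$, the number of *misgrouped features* of an estimate $b$ is

$$N_\rho(b)=\min\Big\{\#\{i:b_i\ne c_{\ell_i}\}\ :\ c\in\mathbb R^k,\ c_{g+1}-c_g>\rho\text{ for all }g<k\Big\}.$$

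Thus $N_0(b)=0$ means that the groups of equal entries of $b$ are the true groups, in the true order. The estimated levels need not be close to $\theta$.

For a vector of *margins* $a\in(0,\infty)^k$, define $\mu\in\mathbb R^k$ by

$$\mu_{g+1}-\mu_g=a_g+a_{g+1},\qquad\sum_gp_g\mu_g=0,$$

and put

$$\kappa=\min_{g<k}\frac{\Delta_g}{a_g+a_{g+1}},\qquad \nu(a)=\sum_gp_g\mu_g^2+\frac{\sigma^2}{\kappa^2}.\tag{2}$$

For an integer $1\le s<m$, the threshold for $s$ misgrouped features will be

$$n^*(s)=\nu(a^s),\qquad a^s_g=\sqrt{2\log(p_g/s)}.\tag{3}$$

### 2.2 General convex penalties

Let $R_1,\dots,R_q:\mathbb R^p\to[0,\infty]$ be lower semicontinuous convex functions with $R_j(0)=0$. They may depend on $n$, $\sigma$, the levels and the group sizes, but not on $\ell$, $X$ or $e$. Put $R_\lambda=\sum_j\lambda_jR_j$, omitting terms with $\lambda_j=0$. This class contains the weighted clustered Lasso and weighted OSCAR discussed in [16], with arbitrary fixed weights. It also contains every norm, whether or not it can be computed efficiently.

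Let $\rho>0$ and $M\ge1$ satisfy

$$\max_g|\theta_g|\le M\rho,\qquad \rho/M\le\sigma/\sqrt n\le M\rho.\tag{4}$$

The number $M$ enters the bound only through its logarithm.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For an integer $s\ge1$ and margins $a$, put*

$$K=\frac{M(n+p)}s,\qquad D=\min\Big\{n,\ \min_gp_g\bar\Phi(a_g+1)\Big\},$$

*and suppose that*

$$n\le(1-s/m)\,\nu(a),\qquad D\ge C(s+k+q)\log K.\tag{5}$$

*Then, with probability at least $1-6e^{-D/64}$, the following holds for all $\lambda\in(\{0\}\cup[e^{-M},e^M])^q$ simultaneously: every minimizer $b$ of (1) with $R=R_\lambda$ satisfies $N_\rho(b)>s$.*

The proof is in Appendix A. Its starting point is the optimality condition $X^\top(y-Xb)\in\partial R(b)$. By convexity, $b$ can be reconstructed from a slight perturbation of this one vector, without further access to the data. After normalization, the vector behaves like a signal of norm at most $\sqrt n$ in standard Gaussian noise. A successful penalty must therefore decode the labels from a channel of total power $n$, whatever the value of $\sigma$.

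Some positive resolution is necessary in Theorem 1. At the end of Appendix A, we construct a convex penalty whose path visits every grouping by using minute gaps.

### 2.3 Symmetric penalties

Call $R$ *symmetric* if it is invariant under permutations of the coordinates. Clustered Lasso, OSCAR and SLOPE [5] are symmetric. For such penalties we can remove the resolution, condition (4) and the restriction on tuning. The penalty may even be selected using the data and the true labels.

**Theorem 2.** *Suppose that (5) holds with $q=1$ and $K=(n+p)/s$. For every fixed $\ell$, with probability at least $1-6e^{-D/64}$, every vector $b$ that minimizes (1) for some proper symmetric convex function $R$ satisfies $N_0(b)>s$.*

For a sequence of problems, these theorems give the following corollary.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. With $q$ and $K$ as in Theorem 1 or Theorem 2, assume that*

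$$m/s\to\infty,\qquad\log(kq\log K)=o(\log(m/s)).\tag{6}$$

*If $m\le n\le(1-\varepsilon)n^*(s)$, the conclusion of the respective theorem holds with probability tending to one.*

Theorem 2 and Corollary 1 are proved in Appendix B. For example, when $s=1$ and $m$ is at least a fixed positive power of $p$, condition (6) allows $k,q=p^{o(1)}$ and $M,n\le\exp(p^{o(1)})$.

## 3 Optimal penalties

In this section, we show that the threshold is attained. We take $a=a^s$, with the corresponding $\mu$ and $\kappa$.

### 3.1 Clustered Lasso and its extension to unequal groups

Define increasing weights $w_1,\dots,w_p$ by

$$w_{p_1+\dots+p_{g-1}+j}=\mu_g+a_g\frac{2j-p_g-1}{p_g},\qquad j=1,\dots,p_g,$$

and let

$$J(b)=\sum_{i=1}^pw_ib_{(i)},\qquad b_{(1)}\le\dots\le b_{(p)}.\tag{7}$$

By the rearrangement inequality, $J(b)$ is the largest inner product of $b$ with a permutation of $w$. Hence $J$ is symmetric and convex, and it is nonnegative because the weights sum to zero. It belongs to the family of order-statistic penalties studied by Bach [1].

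For groups of equal size, all margins are equal and

$$J(b)=\frac{a_1}m\sum_{i<j}|b_i-b_j|.$$

This is the clustered Lasso penalty with $\lambda_1=0$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Suppose that $m/s\to\infty$, $\log k=o(\log(m/s))$ and $n\ge(1+\varepsilon)n^*(s)$. Let $R=(1-\varepsilon/20)\,n\kappa J$. For every fixed $\ell$, with probability tending to one, every minimizer $\hat\beta$ of (1) satisfies*

$$N_{\varepsilon\Delta/40}(\hat\beta)<s.$$

*In particular, $s=1$ gives exact recovery.*

### 3.2 OSCAR

OSCAR groups absolute values, so we consider configurations satisfying

$$\theta_{k+1-g}=-\theta_g,\qquad p_{k+1-g}=p_g.\tag{8}$$

Let $\tilde J$ be the penalty (7) on $\mathbb R^{2p}$ built from the same $a$ and $\mu$ and the sizes $2p_g$. Put $J^\pm(b)=\frac12\tilde J((b,-b))$. This is a SLOPE norm. For groups of equal size, it is the OSCAR penalty

$$J^\pm(b)=\frac{a_1}m\Big(\frac12\sum_i|b_i|+\sum_{i<j}\max\{|b_i|,|b_j|\}\Big).$$

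**Theorem 4.** *Under (8), Theorem 3 also holds with $J^\pm$ in place of $J$. Moreover, the levels $c$ witnessing its conclusion can be chosen with $c_{k+1-g}=-c_g$.*

Theorems 3 and 4 are proved in Appendix C.

## 4 Threshold and cost of convexity

Under (6), Corollary 1 and Theorem 3 show that $n^*(s)$ is the sharp threshold over all convex penalties in Section 2.2. We record four consequences.

**Equal groups.** If $p_g=p/k$, then $\mu_g=a_1(2g-k-1)$ and

$$n^*(s)=\Big(\frac23(k^2-1)\,p+\frac{8\sigma^2}{\Delta^2}\Big)\log\frac p{ks}.\tag{9}$$

Thus clustered Lasso is optimal, including the constant, even against penalties designed with knowledge of $\theta$ and $\sigma$. The same holds for OSCAR under (8). Suppose further that $k$ and $q$ are fixed and $M,n\le\exp(p^{o(1)})$. At $n\sim t\,n^*(1)$ with $0<t<1$, the least attainable number of misgrouped features is $p^{1-t+o(1)}$.

**Comparison with least squares.** For $n\ge p$, the least squares error has the multivariate $t$ law of $\sigma Z/\chi_{n-p+1}$, where $Z\sim N(0,I_p)$ is independent of the denominator. Its largest absolute entry is below $\Delta/2$ with probability tending to one if $p\to\infty$, $n-p\to\infty$ and

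$$n\ge p+(1+\varepsilon)\frac{8\sigma^2}{\Delta^2}\log p.$$

Sorting the least squares estimate and cutting it into blocks of sizes $p_g$ then recovers the groups. For a fixed number of equal groups, (9) shows that obtaining the ties from a convex penalty replaces the term $p$ by $\frac23(k^2-1)p\log p$. Between these two sample sizes, the path algorithms of [16] start from a vector whose ordering already reveals the groups, yet never reach the true grouping.

**Proportional growth.** Suppose that $k$ is fixed, $m\asymp p$ and $n\asymp p$. Taking $a_g=\sqrt{n/m}$ gives $\nu(a)\ge2n$ and $D\asymp p$. Theorem 2 then applies with $s$ a small constant multiple of $p$. Every symmetric convex penalty therefore misgroups a positive fraction of the features, uniformly over $\sigma>0$. Theorem 1 gives the same conclusion for general penalties when $M$ and $q$ are bounded.

**Sparse signals.** The formula also covers $n\ll p$. For $m\le p/2$ coefficients equal to $\Delta$ and $p-m$ zeros, it reads

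$$n^*(1)=\Big(\frac{m(p-m)}p+\frac{\sigma^2}{\Delta^2}\Big)\Big(\sqrt{2\log m}+\sqrt{2\log(p-m)}\Big)^2.$$

## 5 Conclusion

We determined the sample size at which convex penalties can cluster features, both exactly and up to a prescribed number of errors. For equal groups, clustered Lasso is already optimal, and so is OSCAR for sign-symmetric levels. Their large sample requirement cannot be reduced by choosing other fixed weights or another norm.

The results assume independent Gaussian features and large groups. They do not cover correlated designs or nonsymmetric penalties with freely data-dependent weights. Sharp thresholds in those settings remain to be found.

## 6 Broader Impact

Ties in a penalized estimate are often read as evidence that features have equal effects, and the absence of a tie as evidence that they differ. In the settings studied here, the reported grouping can be wrong at every tuning value, even with very little noise and many more observations than features. Such groupings should be checked by other means before they support scientific or practical decisions.

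## A Proof of Theorem 1

Put $A=[X,e]$. For $b\in\mathbb R^p$ and a unit vector $u\in\mathbb R^{p+1}$, define

$$z(b)=\frac{X^\top(y-Xb)}n,\qquad\omega(b)=\sqrt{\|\beta^*-b\|^2+\sigma^2},$$

$$u(b)=\frac{(\beta^*-b,\ \sigma)}{\omega(b)},\qquad F(u)=\frac{X^\top Au}{\|Au\|}.$$

Then $y-Xb=\omega(b)Au(b)$ and $z(b)=n^{-1}\|y-Xb\|\,F(u(b))$.

Condition (5) implies $s<m\le p/2$, so $K>2$. By taking $C$ large, we may assume that $s\le m/4$, that $s+k+1\le n/16$, and that $K$ exceeds any given absolute constant.

We need three lemmas. The first uses a Gaussian conditioning argument of the kind used in [18].

**Lemma 1.** *Let $u=(\bar u,u_{p+1})$ be a fixed unit vector and let $V\sim N(\sqrt{n-1}\,\bar u,I_p)$. Then $\mathbb P(F(u)\in B)\le3\,\mathbb P(V\in B)$ for every Borel set $B$.*

*Proof.* Since $Au$ and $A(I-uu^\top)$ are independent,

$$\frac{A^\top Au}{\|Au\|}=\|Au\|\,u+Z^\perp,$$

where $Z^\perp\sim N(0,I-uu^\top)$ is independent of $\|Au\|$.

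The density $f(x)\propto x^{n-1}e^{-x^2/2}$ of $\|Au\|$ has mode $x_0=\sqrt{n-1}$. For $x\ge x_0$ we have $(\log f)''\ge-2$, so $1\ge f(x_0)\sqrt\pi/2$. For all $x>0$ we have $(\log f)''\le-1$, so

$$f(x)\le\frac2{\sqrt\pi}e^{-(x-x_0)^2/2}.$$

This is at most three times the $N(x_0,1)$ density. Projecting onto the first $p$ coordinates proves the claim. ∎

**Lemma 2.** *Let $|S|=s$, let $c\in\mathbb R^k$ be increasing, and put $d=\theta-c$. There is an index $g<k$, depending only on $c$, such that every $b$ agreeing with $c_\ell$ outside $S$ satisfies*

$$\sqrt{n-1}\,\frac{d_{g+1}-d_g}{\omega(b)}\le a_g+a_{g+1}.$$

*Proof.* Let $g$ minimize $(d_{g+1}-d_g)/(a_g+a_{g+1})$, and call the minimum $\delta$. Since $c$ is increasing, $\delta\le\kappa$. The claim is immediate if $\delta\le0$.

Otherwise $|d_j-d_{j'}|\ge\delta|\mu_j-\mu_{j'}|$ for all $j,j'$. Hence

$$\sum_jp_jd_j^2\ge\frac1{2p}\sum_{j,j'}p_jp_{j'}(d_j-d_{j'})^2\ge\delta^2\sum_jp_j\mu_j^2.$$

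At least $(1-s/m)p_j$ members of $G_j$ lie outside $S$, and $\sigma^2\ge\delta^2\sigma^2/\kappa^2$. Therefore $\omega(b)^2\ge(1-s/m)\delta^2\nu(a)\ge n\delta^2$. ∎

**Lemma 3.** *Fix $S$ with $|S|=s$, and condition on the labels $\ell_S$ in $S$. Given $\ell$, let $V$ be Gaussian with covariance $I_p$, fixed means on $S$, and mean $\zeta_{\ell_i}$ at each $i\notin S$. Suppose that, for some $g$,*

$$0\le\zeta_{g+1}-\zeta_g\le a_g+a_{g+1}+2.$$

*Then any guess of the labels from $V$ makes at most $s$ errors outside $S$ with probability at most $(ep/s)^{2s}e^{-D/2}$.*

*Proof.* Reveal the set $T=(G_g\cup G_{g+1})\setminus S$ and all labels outside it. The labels in $T$ are a uniform arrangement of $m'\ge p_g/2$ copies of $g$ and $m''\ge p_{g+1}/2$ copies of $g+1$. This is the law of independent labels with probabilities $m'/|T|$ and $m''/|T|$, conditioned on their counts. The conditioning event is a mode of a binomial distribution, so its probability is at least $1/(p+1)$.

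For independent labels, the best probability of guessing all of $T$ is $(1-r)^{|T|}$, where $r$ is the Bayes error for one coordinate. A Bayes rule is given by a threshold $x\in[-\infty,\infty]$, so

$$|T|\,r=m'\bar\Phi(x-\zeta_g)+m''\bar\Phi(\zeta_{g+1}-x).$$

Either $x-\zeta_g\le a_g+1$ or $\zeta_{g+1}-x\le a_{g+1}+1$. Hence $|T|r\ge D/2$.

We may assume that the guess takes values in $\{g,g+1\}$ on $T$. If it has at most $s$ errors, flipping one of at most $\sum_{j\le s}\binom pj$ fixed sets makes it correct. Since $p+1\le\sum_{j\le s}\binom pj\le(ep/s)^s$, the claim follows. ∎

We also use a standard bound [8]. The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

Let $L_S$ be the space of vectors that are constant on each $G_g\setminus S$. Let $\mathcal E$ be the event that $\|A\|\le3\sqrt{n+p}$ and

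$$\tfrac12\sqrt n\,\|u\|\le\|Au\|\le2\sqrt n\,\|u\|\qquad\text{for all }|S|=s,\ u\in L_S\times\mathbb R.$$

These spaces have dimension $s+k+1\le n/16$. Thus, for every $\ell$,

$$\mathbb P(\mathcal E^c\mid\ell)\le2e^{-n/2}+2(ep/s)^se^{-n/32}\le3e^{-D/64}.\tag{10}$$

*Proof of Theorem 1.* Dividing $\theta$, $\sigma$ and $b$ by $\rho$, and replacing $R_j(\cdot)$ by $\rho^{-2}R_j(\rho\,\cdot)$, we may assume that $\rho=1$. Put $\gamma=\lceil K\rceil^{-8}$.

**Step 1: A finite list of descriptions.** Suppose that $\mathcal E$ holds and that $b$ is a minimizer for an allowed $\lambda$ with $N_1(b)\le s$. Choose $S$ with $|S|=s$ and levels $c$ with gaps greater than one such that $b=c_\ell$ outside $S$.

Comparison with the zero vector gives $\|y-Xb\|\le\|y\|$ and $R_\lambda(b)\le\|y\|^2/2$. By (4), $\omega(0)\le M\sqrt{n+p}\le K\sqrt s$. The event $\mathcal E$ therefore yields

$$\omega(b)\le4K\sqrt s,\qquad\|b\|\le5K\sqrt s,\qquad R_\lambda(b)/n\le2K^2s.\tag{11}$$

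Each group has at least $s$ members outside $S$, so $|c_g|\le5K$.

We now round the data of this solution as follows.

- Round the entries of $b$ and $c$ down to $\gamma\mathbb Z$, obtaining $b'$ and $c'$. Then $\|b-b'\|\le\gamma K\sqrt s$. The gaps of $c'$ are at least one because $1/\gamma$ is an integer.
- Put $\tau=\|y-Xb'\|/n$. By $\mathcal E$, (4) and (11), it lies in $[1/(2K),10K]$. Round it up to $\tau'\in\gamma\mathbb Z$.
- Round each nonzero $\lambda_j$ up to an integer power of $1+\gamma$. The resulting $\lambda'$ satisfies $R_\lambda\le R_{\lambda'}\le(1+\gamma)R_\lambda$.

The description $\Gamma=(S,c',b'_S,\tau',\lambda')$ belongs to the list of all such grid tuples satisfying

$$c'_{g+1}-c'_g\ge1,\quad|c'_g|\le6K,\quad\|b'_S\|\le6K\sqrt s,\quad\frac1{2K}\le\tau'\le11K.$$

There are at most $(ep/s)^s$ choices of $S$. Comparing volumes gives at most $(7\sqrt{2\pi e}\,K/\gamma)^s$ choices of $b'_S$. Each of the remaining $k+q+1$ numbers has at most a fixed power of $K$ choices. The list thus has at most $K^{C_1(s+k+q)}$ elements, for an absolute constant $C_1$, and it does not depend on $\ell$.

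**Step 2: A channel and a decoder for each description.** Fix any $\Gamma$ in the list and condition on $\ell_S$. Let $b'$ equal $b'_S$ on $S$ and $c'_\ell$ elsewhere. Because the group sizes are fixed, $\omega(b')$ is determined by $\Gamma$ and $\ell_S$. Define

$$\zeta_j(t)=\sqrt{n-1}\,\frac{\theta_j-c'_j}{\omega(b')}+\frac{t\,c'_j}{\tau'}.$$

Take $g$ from Lemma 2 applied to $c'$. Let $t$ be the smallest number at least $K^{-3}$ for which $\zeta_{g+1}(t)\ge\zeta_g(t)$. It exists because $c'_{g+1}>c'_g$. If $t>K^{-3}$, the two means are equal. If $t=K^{-3}$, their difference is at most $a_g+a_{g+1}+24/K$. In both cases, the gap condition of Lemma 3 holds.

Consider the observation

$$v=\tau'F(u(b'))+tb'.$$

The decoder computes

$$x=\underset{x\in\mathbb R^p}{\arg\min}\ \Big\{\frac{R_{\lambda'}(x)}n+\frac t2\|x\|^2-\langle v,x\rangle\Big\}$$

and labels each $i\notin S$ by the level of $c'$ nearest to $x_i$, breaking ties by the smaller label. This inversion of a subgradient relation is Minty's parametrization [13].

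Given $\Gamma$ and $\ell_S$, the decoder is a fixed function of $v$. By Lemma 1, the conditional law of $v/\tau'$ given $\ell$ is at most three times the Gaussian law in Lemma 3. Thus the decoder makes at most $s$ errors outside $S$ with probability at most

$$3(ep/s)^{2s}e^{-D/2}.\tag{12}$$

**Step 3: A good minimizer makes its decoder succeed.** Return to the minimizer $b$ of Step 1 and its description. The optimality conditions for $x$ and $b$ give

$$\frac{R_{\lambda'}(b)-R_{\lambda'}(x)}n\ge\langle v-tx,b-x\rangle,\qquad\frac{R_\lambda(x)-R_\lambda(b)}n\ge\langle z(b),x-b\rangle.$$

Add these inequalities, and use $R_\lambda\le R_{\lambda'}\le(1+\gamma)R_\lambda$ and (11). We obtain

$$t\|b-x\|^2\le\|v-z(b)-tb\|\,\|b-x\|+2\gamma K^2s.$$

Since $z(b')=\tau F(u(b'))$,

$$\|v-z(b)-tb\|\le\gamma\|A\|+\Big(\frac{\|A\|^2}n+t\Big)\|b-b'\|\le(12K^2+tK)\gamma\sqrt s.$$

Using $t\ge K^{-3}$ and $\gamma\le K^{-8}$, we conclude that

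$$\|b-x\|\le\big(13K^{-3}+\sqrt2K^{-3/2}\big)\sqrt s.$$

Hence $\|b'-x\|\le\sqrt s/2$. A wrong label at $i\notin S$ requires $|b'_i-x_i|\ge1/2$, so the decoder makes at most $s$ errors.

By (10), (12) and a union bound over the list, a minimizer with $N_1(b)\le s$ exists with probability at most

$$3e^{-D/64}+3K^{C_1(s+k+q)}(ep/s)^{2s}e^{-D/2}.$$

This is at most $6e^{-D/64}$ when $C$ is large enough. ∎

**Necessity of a positive resolution.** Let $(v_j)_{j\in\mathbb Z}$ enumerate all label vectors periodically. For a large integer $H$ and a small $t>0$, put $x_0=0$ and $x_j=t(j\mathbf 1+tv_j)$ for $0<|j|\le H^2$. Define

$$R(b)=\min\Big\{\frac t{2H}\sum_j\pi_jj^2:\ \sum_j\pi_jx_j=b,\ \pi\text{ a probability vector}\Big\},$$

with value $\infty$ if no such $\pi$ exists. This function is convex, nonnegative and zero at the origin.

Put $Y=\mathbf 1^\top X^\top y$, which is nonzero almost surely. In terms of $\pi$, the objective with penalty $\lambda R$ is

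$$\frac12\|y\|^2+t\sum_j\pi_j\Big(\frac{\lambda j^2}{2H}-jY\Big)$$

plus a quadratic polynomial with coefficients $O(t^2)$. At $\lambda=HY/j>0$, its unique minimizer for small $t$ is the vertex $j$. Take $H$ large and then $t$ small. With probability arbitrarily close to one, the path over $\lambda\in[1,2]$ then visits $x_j$ for a full period of indices, and hence visits every grouping.

## B Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Fix $\ell$ and retain the notation of Appendix A. Lemmas 1 and 2 and the bound (10) do not use (4).

For $u\in L_S\times\mathbb R$, let $\zeta_j(u)$ be $\sqrt{n-1}$ times its common value on $G_j\setminus S$. Let $U_{S,g}$ be the set of unit vectors in this space with

$$\zeta_{g+1}(u)-\zeta_g(u)\le a_g+a_{g+1}.$$

For each $S$ of size $s$ and each $g<k$, fix a $K^{-2}$-net contained in $U_{S,g}$ with at most $(3K^2)^{s+k+1}$ points.

Suppose that $\mathcal E$ holds and that $b$ minimizes (1) for a symmetric convex $R$, with $N_0(b)\le s$. Choose a corresponding exceptional set $S$ of size $s$. By Lemma 2, $u=u(b)$ belongs to some $U_{S,g}$. A nearest net point $u'$ satisfies

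$$\|F(u)-F(u')\|\le\|A\|\frac{2\|A(u-u')\|}{\|Au\|}\le\frac{24\sqrt{n+p}}{K^2}\le\sqrt s.\tag{13}$$

Compare $b$ with the vector obtained by exchanging its entries $i$ and $j$. Symmetry and $nz(b)\in\partial R(b)$ give

$$(z_i(b)-z_j(b))(b_i-b_j)\ge0.$$

Thus $F_i(u)\le F_j(u)$ for all $i\in G_g\setminus S$ and $j\in G_{g+1}\setminus S$. It follows that either all entries of $F(u)$ on the first set are at most $\zeta_g(u')+a_g$, or all entries on the second set are at least $\zeta_{g+1}(u')-a_{g+1}$. By (13), one of the following holds:

- All but at most $s$ indices $i\in G_g\setminus S$ satisfy $F_i(u')\le\zeta_g(u')+a_g+1$.
- All but at most $s$ indices $i\in G_{g+1}\setminus S$ satisfy $F_i(u')\ge\zeta_{g+1}(u')-a_{g+1}-1$.

For a fixed net point, Lemma 1 bounds the probability of the first event by

$$3(ep/s)^s\big(1-\bar\Phi(a_g+1)\big)^{p_g-2s}\le3(ep/s)^se^{-D/2}.$$

The second event has the same final bound. There are at most $k(ep/s)^s(3K^2)^{s+k+1}$ net points in total. A union bound, (5) and (10) complete the proof. ∎

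*Proof of Corollary 1.* Take $a=\sqrt{1-\varepsilon/2}\;a^s$. The function $\nu$ is homogeneous of degree two and $s/m\to0$, so the first condition in (5) eventually holds.

Since $\bar\Phi(x+1)=\exp(-(1+o(1))x^2/2)$ as $x\to\infty$, eventually

$$p_g\bar\Phi(a_g+1)\ge s(p_g/s)^{\varepsilon/4}\qquad\text{for all }g.$$

Together with $n\ge m$, this gives $D\ge s(m/s)^{\varepsilon/4}\to\infty$. On the other hand, (6) gives $(s+k+q)\log K\le s(m/s)^{o(1)}$. The second condition in (5) follows. ∎

## C Proofs of Theorems 3 and 4

We start from a solution restricted to the true groups, as in the primal-dual witness method [18]. Its gradient need not be a subgradient when errors are allowed. We therefore clip it, and control the effect of clipping by a cone argument of the type used in [3].

Two published facts are needed.

**(F1)** [16, Corollary 1]. Suppose that $f\in\mathbb R^d$ sums to zero and that, for every $j$, its $j$ largest entries sum to at most $\lambda j(d-j)$. Then $f_i=\sum_{j\ne i}t_{ij}$ for some $t_{ij}=-t_{ji}\in[-\lambda,\lambda]$. Consequently, $\langle f,u\rangle\le\lambda\sum_{i<j}|u_i-u_j|$ for every $u$.

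**(F2)** Gordon's inequalities [9], combined with Gaussian concentration. Let $T=-T$ be a subset of the unit ball, and put $W=\mathbb E\sup_{v\in T}\langle Z,v\rangle$ for $Z\sim N(0,I_p)$. With probability at least $1-2e^{-t^2/2}$, we have $\|Xv\|\le\sqrt n+W+t$ for all $v\in T$, and $\|Xv\|\ge\sqrt{n-1}-W-t$ for all unit vectors $v\in T$.

*Proof of Theorem 3.* Put $\alpha=\varepsilon/20$ and $\delta=(1-\alpha)\kappa$, so that $R=n\delta J$. Random inequalities below hold on a common event of probability tending to one.

The assumptions imply that $\min_ga_g\to\infty$, $\kappa=o(\Delta)$ and $k+s=o(m)$. Moreover, $n\ge n^*(s)\ge m(\mu_2-\mu_1)^2/2\ge m$ eventually.

Let $L=\{c_\ell:c\in\mathbb R^k\}$, let $P$ be the orthogonal projection onto $L$, and define

$$J_0(u)=\sum_g\frac{a_g}{p_g}\sum_{\substack{i<j\\ i,j\in G_g}}|u_i-u_j|.$$

This seminorm is unchanged by adding elements of $L$. Assigning the $g$-th block of weights to $G_g$, in the order of the entries of $u$, shows that

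$$J(u)\ge\langle\mu_\ell,u\rangle+J_0(u),\tag{14}$$

with equality if $u=c_\ell$ for nondecreasing $c$. Jensen's inequality gives

$$J_0(u)\ge\frac12\sum_ia_{\ell_i}|(u-Pu)_i|.\tag{15}$$

Inequality (15) remains true when group means are replaced by group medians, since medians minimize absolute deviations.

**Step 1: The restricted solution.** Define $b^0\in L$ by $Pz(b^0)=\delta\mu_\ell$, and put

$$\omega_0^2=\delta^2\|\mu_\ell\|^2+\sigma^2\le\kappa^2n^*(s).$$

The compression of $A^\top A/n$ to $L\times\mathbb R$ differs from the identity by $O_P(\sqrt{k/n})$ in operator norm. Thus $b^0$ is well defined and

$$\|\beta^*-b^0-\delta\mu_\ell\|=O_P\big(\omega_0\sqrt{k/n}\big)=O_P(\kappa\sqrt k).$$

The vector on the left lies in $L$, so its largest absolute entry is $O_P(\kappa\sqrt{k/m})=o_P(\kappa)$. Since $\Delta_g-\delta(a_g+a_{g+1})\ge\alpha\Delta_g$, the levels of $b^0$ increase with gaps at least $\alpha\Delta-o_P(\kappa)$.

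The same estimates give

$$\tau:=\frac{\|y-Xb^0\|}n=(1+o_P(1))\frac{\omega_0}{\sqrt n}\le(1-5\alpha)\kappa,$$

because $(1+\varepsilon)^{-1/2}<1-\varepsilon/4$.

The residual $y-Xb^0$ depends only on $XP$ and $e$, which are independent of $X(I-P)$. On an enlarged probability space, we can therefore write

$$z(b^0)=\delta\mu_\ell+\tau(I-P)Z,\qquad Z\sim N(0,I_p).$$

**Step 2: Clipping the gradient.** Clip each $Z_i$ to the interval $[-(1+\alpha)a_{\ell_i},(1+\alpha)a_{\ell_i}]$, and call the result $\tilde Z_i$. Put

$$f=\tau(I-P)\tilde Z,\qquad\xi=\tau(I-P)(Z-\tilde Z).$$

Since $\mathbb E(|Z_i|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$,

$$\mathbb E\|Z-\tilde Z\|^2\le ks(s/m)^{2\alpha}=o(s/k),\qquad\|\xi\|=o_P\big(\kappa\sqrt{s/k}\big).\tag{16}$$

The entries of $\tilde Z$ are independent and centered, with variances at most one. Hence $\|P\tilde Z\|_\infty^2\le\|P\tilde Z\|^2/m=o_P(1)$. By Chebyshev's inequality, $\sum_{i\in G_g}Z_i^2\le2p_g$ for all $g$ with probability at least $1-2k/m$. Thus $f$ sums to zero on each group and satisfies

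$$\max_{i\in G_g}|f_i|\le(1-5\alpha)(1+2\alpha)\kappa a_g\le(1-\alpha)^2\delta a_g,\qquad\sum_{i\in G_g}f_i^2\le2\kappa^2p_g.\tag{17}$$

Consider a sum of $j$ entries of $f$ in $G_g$, and put $j'=\min\{j,p_g-j\}$. Up to sign, it is a sum of $j'$ entries. If $j'\le\alpha p_g$, the first bound in (17) shows that it is at most $(1-\alpha)^2\delta a_gj'$. If $j'>\alpha p_g$, the second bound shows that it is at most

$$\kappa j'\sqrt{2/\alpha}\le\tfrac12(1-\alpha)\delta a_gj',$$

because $\min_ga_g\to\infty$. In both cases, the sum is at most $(1-\alpha)\delta a_gj(p_g-j)/p_g$. Applying (F1) to each group yields

$$\langle f,u\rangle\le(1-\alpha)\delta J_0(u)\qquad\text{for all }u.\tag{18}$$

**Step 3: A comparison inequality.** Let $\hat\beta$ be any minimizer, and put $h=\hat\beta-b^0$. Then

$$\hat z:=z(\hat\beta)=\delta\mu_\ell+f+\xi-X^\top Xh/n\ \in\ \delta\,\partial J(\hat\beta).$$

Let $u=\psi(\hat\beta)$, where $\psi$ is a nondecreasing function applied entrywise. For small $t$ of either sign, one permutation sorts $\hat\beta$, $u$ and $\hat\beta+tu$. Hence $J(\hat\beta+tu)=J(\hat\beta)+tJ(u)$, and the subgradient inequality gives $\langle\hat z,u\rangle=\delta J(u)$. By (14) and (18),

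$$\langle\hat z-\delta\mu_\ell-f,u\rangle\ge\alpha\delta J_0(u).$$

If $u^*\in L$ has nondecreasing levels, then

$$\langle\hat z,u^*\rangle\le\delta J(u^*)=\langle\delta\mu_\ell+f,u^*\rangle.$$

Therefore $v=u-u^*$ satisfies

$$\alpha\delta J_0(v)\le\langle\xi,v\rangle-\langle Xh,Xv\rangle/n.\tag{19}$$

**Step 4: The distance between the two solutions.** Let

$$T=\{v:\|v\|\le1,\ J_0(v)\le\sqrt n/100\}.$$

For $v\in T$, (15) gives

$$\langle Z,v\rangle=\langle PZ,v\rangle+\langle\tilde Z,v-Pv\rangle+\langle Z-\tilde Z,v-Pv\rangle\le\|PZ\|+4J_0(v)+\|Z-\tilde Z\|.$$

The width $W$ of $T$ is thus at most $\sqrt k+\sqrt n/25+\sqrt s\le\sqrt n/10$ eventually. By (F2) with $t=\sqrt n/10$, every unit vector $v\in T$ satisfies $\|Xv\|\ge\sqrt n/2$. The upper bound in (F2) and homogeneity also give

$$\frac{\|Xv\|}{\sqrt n}\le2\|v\|+\frac{200J_0(v)}{\sqrt n}\qquad\text{for all }v.\tag{20}$$

Taking $u=\hat\beta$ and $u^*=b^0$ in (19), we obtain

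$$\alpha\delta J_0(h)+\|Xh\|^2/n\le\|\xi\|\,\|h\|.$$

By (16), either $h=0$ or $h/\|h\|\in T$. Consequently,

$$\|h\|\le4\|\xi\|,\qquad\|Xh\|/\sqrt n\le2\|\xi\|.\tag{21}$$

**Step 5: Counting misgrouped features.** Let $c_g$ be the median of $\hat\beta$ on $G_g$, using the midpoint when the median is not unique. It differs from the corresponding level of $b^0$ by at most $\sqrt{2/m}\,\|h\|=o_P(\kappa)$. The gaps of $c$ therefore exceed $\alpha\Delta/2=\varepsilon\Delta/40$.

Take

$$\psi(x)=\sum_g\operatorname{sign}(x-c_g),\qquad u=\psi(\hat\beta),\qquad u^*=\psi(c_\ell),\qquad v=u-u^*,$$

where $\operatorname{sign}(0)=0$. We have $|v_i|\le2k$ for all $i$, and $|v_i|\ge1$ whenever $\hat\beta_i\ne c_{\ell_i}$. Since $\psi(c_g)$ is a median of $u$ on $G_g$, (15) gives $J_0(v)\ge\|v\|_1/2$.

From (19), (20) and (21),

$$\alpha\delta J_0(v)\le\|\xi\|\Big(5\|v\|+\frac{400J_0(v)}{\sqrt n}\Big).$$

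By (16), the last term can be absorbed into half of the left side. Hence

$$\|v\|_1\le\frac{20\|\xi\|}{\alpha\delta}\|v\|\le\frac{20\|\xi\|}{\alpha\delta}\sqrt{2k\|v\|_1}.$$

It follows that

$$N_{\varepsilon\Delta/40}(\hat\beta)\le\|v\|_1\le\frac{800k\|\xi\|^2}{\alpha^2\delta^2}=o_P(s),$$

simultaneously for all minimizers. ∎

*Proof of Theorem 4.* Put $Eb=(b,-b)$, and give the coordinates of $\mathbb R^{2p}$ the labels $(\ell,k+1-\ell)$. The doubled groups have sizes $2p_g$. Let $\tilde P$ and $\tilde J_0$ be their averaging projection and within-group seminorm.

In the preceding proof, replace $J$, $J_0$ and $L$ by

$$J^\pm,\qquad\tfrac12\tilde J_0(E\,\cdot),\qquad\{c_\ell:c_{k+1-g}=-c_g\},$$

and let $P$ project onto this new space. By (8), the space contains $\beta^*$ and $\mu_\ell$, and $\tilde PE=EP$. Since $\langle Eb,Eb'\rangle=2\langle b,b'\rangle$, applying (14) and (15) in $\mathbb R^{2p}$ gives the same inequalities for the new objects.

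Step 1 and (16) are unchanged. The vector $Ef=\tau(I-\tilde P)E\tilde Z$ sums to zero on each doubled group and satisfies (17) there, with $2p_g$ in place of $p_g$. Thus (F1) gives

$$\langle Ef,Eu\rangle\le(1-\alpha)\delta\tilde J_0(Eu),$$

which is (18) for the new seminorm.

Step 3 holds for odd nondecreasing $\psi$, because $E\psi(\hat\beta)=\psi(E\hat\beta)$. Step 4 uses only the identity function and is unchanged. In Step 5, take the medians of $E\hat\beta$ on the doubled groups. They satisfy $c_{k+1-g}=-c_g$, so the function $\psi$ used there is odd and $u^*\in L$. The same count completes the proof. ∎
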